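# A SHORT PROOF OF DUALITY IN GENERALIZED LINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The largest of finitely many ratios of affine functions is minimized over a nonempty, possibly unbounded polyhedron on which all denominators are positive. Crouzeix, Ferland and Schaible showed that this program has a dual with the same optimal value, and that the dual is solvable when this value is finite. We obtain both facts from one induction on the number of inequalities. The proof quotes no duality theorem or theorem of the alternative, and it uses neither limits nor homogenization.

*Key words:* Fractional Programming, Duality, Linear Inequalities.

## 1. Introduction

The subject of this note is the program

$$\text{(P)}\qquad v(P)=\operatorname{Inf}\{r(x)\mid x\in K\},\qquad r(x)=\max_{1\le i\le p}\frac{(Ax+\alpha)_i}{(Bx+\beta)_i},$$

where $K=\{x\in\mathbb R^n\mid x\ge0,\ Cx\le\gamma\}$. Such programs occur in von Neumann's growth model [13] and in discrete rational approximation [1].

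Crouzeix, Ferland and Schaible [6] attached to (P) a dual $(\bar D)$, recalled in Section 2. For nonempty $K$ and denominators positive on $K$, they proved that there is no duality gap and that $(\bar D)$ has an optimal solution if $v(P)$ is finite. Their proof of the first fact combines the quasiconvex duality theory of Crouzeix [5], projections of polyhedra and linear programming duality. The second fact needs a further study of a parametric program.

Jagannathan and Schaible [9] gave a shorter derivation from Farkas' lemma, the simplest earlier one known to us. Chandra, Craven and Mond [3] approached the problem through ratio games. For one ratio with denominator $1$, the theorem is linear programming duality. A derivation from Farkas' lemma therefore leaves the main work to that lemma, and its proof must be counted as well.

The present proof is complete in itself. Its inductive step descends from the algebraic proofs of the homogeneous Farkas lemma by Tucker [12], Gale [8] and, most closely, Bartl [2] (see also [7]). In those proofs the last inequality is either dropped or removed by a projection. The choice between dropping a constraint and making it tight also underlies Seidel's algorithm [11] and the treatment of minimal infeasible systems in [4]. Our modification is to project parallel to a segment of the relaxed feasible set. The induction then runs directly on affine functions, and the usual passage from cones to polyhedra disappears.

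Section 2 contains the whole proof of the duality theorem, followed by a comparison with the earlier routes. The remaining sections show that the other duality relations of [6] follow quickly. Section 3 gives a strict variant, Sections 4 and 5 treat finite and infinite $v(P)$, and Section 6 concerns a special case.

The matrices $A,B$ are $p\times n$ with $p\ge1$, the matrix $C$ is $m\times n$, and $\alpha,\beta\in\mathbb R^p$, $\gamma\in\mathbb R^m$. Vector inequalities, strict or not, are componentwise. We write $e=(1,\dots,1)^T\in\mathbb R^p$ and put $\operatorname{Sup}\emptyset=-\infty$. The assumptions are those of [6]:

(H₁) $K$ is nonempty;

(H₂) $Bx+\beta>0$ for every $x\in K$.

## 2. Derivation of the duality theorem

For $\lambda\in\mathbb R$, $u\in\mathbb R^p$ and $w\in\mathbb R^m$ put

$$F_\lambda(x)=Ax+\alpha-\lambda(Bx+\beta),$$

$$d=(A-\lambda B)^Tu+C^Tw,\qquad \delta=\langle\alpha-\lambda\beta,u\rangle-\langle\gamma,w\rangle .$$

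Thus, for all $x\in\mathbb R^n$,

$$\langle u,F_\lambda(x)\rangle+\langle w,Cx-\gamma\rangle=\langle d,x\rangle+\delta. \tag{2.1}$$

In this notation the dual of [6] reads

$$(\bar D)\qquad v(\bar D)=\operatorname*{Sup}_{\lambda,u,w}\{\lambda\mid d\ge0,\ \delta\ge0,\ u\ge0,\ u\ne0,\ w\ge0\}.$$

By H₂, for $x\in K$ the numbers $r(x)-\lambda$ and $\max_iF_\lambda(x)_i$ have the same sign.

The statement of the following lemma is classical: it is the affine form of Farkas' lemma. We prove it directly.

**Lemma 2.1.** *Let $\varphi,h_1,\dots,h_N$ be affine functions on a real affine space $X$. Suppose that $S=\{x\in X\mid h_1(x)\le0,\dots,h_N(x)\le0\}$ is nonempty and that $\varphi\ge0$ on $S$. Then there are $\mu_1,\dots,\mu_N\ge0$ such that $\varphi+\sum_k\mu_kh_k\ge0$ on $X$.*

**Proof.** We use induction on $N$, the case $N=0$ being trivial. Write $h=h_N$, and let $Q\subset X$ be defined by the first $N-1$ inequalities. If $\varphi\ge0$ on $Q$, take $\mu_N=0$ and apply the induction hypothesis.

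Otherwise there is $z\in Q$ with $\varphi(z)<0$, and hence $h(z)>0$. The segment from a point of $S$ to $z$ lies in $Q$ and meets the hyperplane $Y=\{x\in X\mid h(x)=0\}$ at some point $z^0$. So $Q\cap Y$ is a nonempty subset of $S$. The induction hypothesis, applied on $Y$, gives $\mu_1,\dots,\mu_{N-1}\ge0$ such that $\psi=\varphi+\sum_{k<N}\mu_kh_k$ is nonnegative on $Y$. Since $\psi(z^0)\ge0>\varphi(z)\ge\psi(z)$, the number

$$\mu_N=\frac{\psi(z^0)-\psi(z)}{h(z)}$$

is positive. For every $x\in X$ we have

$$\psi(x)+\mu_Nh(x)=\psi\Big(x+\frac{h(x)}{h(z)}\,(z^0-z)\Big)\ge0,$$

because $h$ vanishes at the point in parentheses. □

**Theorem 2.2.** *Under H₁ and H₂, a real number $\lambda$ is the first component of a feasible solution of $(\bar D)$ if and only if $\lambda\le v(P)$. Consequently $v(\bar D)=v(P)$, whether finite or $-\infty$, and in the finite case $(\bar D)$ has an optimal solution.*

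**Proof.** Let $(\lambda,u,w)$ be feasible and $x\in K$. By (2.1), $\langle u,F_\lambda(x)\rangle\ge\delta\ge0$. As $u\ge0$ and $u\neq0$, some component of $F_\lambda(x)$ is nonnegative, so $r(x)\ge\lambda$.

Conversely, let $\lambda\le v(P)$. The system

$$F_\lambda(x)-se\le0,\qquad Cx-\gamma\le0,\qquad -x\le0 \tag{2.2}$$

in $(x,s)\in\mathbb R^{n+1}$ is solvable by H₁, and every solution has $s\ge\max_iF_\lambda(x)_i\ge0$. Lemma 2.1 with $\varphi(x,s)=s$ gives multipliers $u,w,t\ge0$ for the three blocks of (2.2). In view of (2.1), its conclusion is

$$(1-\langle e,u\rangle)\,s+\langle d-t,x\rangle+\delta\ge0\qquad\text{for all }(x,s)\in\mathbb R^{n+1}. \tag{2.3}$$

Hence $\langle e,u\rangle=1$, $d=t\ge0$ and $\delta\ge0$. Thus $(\lambda,u,w)$ is feasible. □

The variable $s$ is taken from the parametric program of [6, Section 3]. No property of the value function of that program is needed. Dual attainment is simply the case $\lambda=v(P)$.

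Let us compare this with the shortest complete proofs that can be assembled from earlier work. One of them proves the homogeneous Farkas lemma, by an induction about as long as ours [2], and then homogenizes. The constant terms of (2.2) are multiplied by a new variable $x_0\ge0$, and $s\ge0$ must be verified on the resulting cone. Points with $x_0>0$ are rescaled. Points with $x_0=0$ correspond to no point of $K$ and need a second argument, along an unbounded ray. In our proof this whole stage is replaced by the sentence that produces $z^0$. The saving here is one stage of the proof, while the inductive principle is the classical one.

Another route is Fourier–Motzkin elimination [10], which Voorneveld [14] applied to matrix games. It constructs a new system for each eliminated variable, proves that this system describes the projection, and follows the multipliers through the successive systems. Lemma 2.1 creates no new constraints, and it gives each nonzero multiplier as a single difference quotient.

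## 3. A strict variant

Lemma 2.1 remains true with $\varphi>0$ on $S$ as hypothesis and $\varphi+\sum_k\mu_kh_k>0$ on $X$ as conclusion. Indeed, in its proof we now drop $h$ if $\varphi>0$ on $Q$, and otherwise choose $z\in Q$ with $\varphi(z)\le0$. Again $h(z)>0$. The induction gives $\psi>0$ on $Y$, so $\psi(z^0)>0\ge\psi(z)$, and the last inequality of the proof becomes strict.

**Lemma 3.1.** *Under H₁ and H₂, we have $r(x)>\lambda$ for all $x\in K$ if and only if $(\bar D)$ has a feasible solution $(\lambda,u,w)$ with $\delta>0$.*

**Proof.** Given such a solution, (2.1) yields $\langle u,F_\lambda(x)\rangle\ge\delta>0$ on $K$, so $r>\lambda$ on $K$. Conversely, if $r>\lambda$ on $K$, every solution of (2.2) has $s>0$. The strict form of Lemma 2.1 then makes (2.3) strict, so $\delta>0$. □

In [6] the program $(\bar D)$ is reached through the quasiconcave dual

$$\text{(D)}\qquad v(D)=\operatorname*{Sup}_{\lambda,\ u\ne0}\{\lambda\mid\xi_\lambda(u)<0\},$$

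where $\xi_\lambda(u)=\operatorname{Sup}_{x,\rho}\{\langle u,\rho\rangle\mid x\in K,\ F_\lambda(x)+\rho\le0\}$.

**Corollary 3.2.** *Under H₁ and H₂, $v(D)=v(P)$.*

**Proof.** If $\lambda>v(P)$, some $x\in K$ has $F_\lambda(x)\le0$. Taking $\rho=0$ shows that $\xi_\lambda(u)\ge0$ for every $u$. If $\lambda<v(P)$, take $(u,w)$ from Lemma 3.1. Every admissible pair $(x,\rho)$ satisfies $\langle u,\rho\rangle\le-\langle u,F_\lambda(x)\rangle\le-\delta$, so $\xi_\lambda(u)<0$. □

## 4. $v(P)$ finite

### 4.1. Existence of optimal solutions

Solvability of the dual is part of Theorem 2.2. For the primal we recover [6, Theorem 4.2].

**Theorem 4.1.** *Let H₁ and H₂ hold and let $v(P)$ be finite. Then (P) has an optimal solution if and only if $\delta=0$ at every optimal solution of $(\bar D)$.*

**Proof.** The infimum in (P) is not attained exactly when $r>v(P)$ on $K$. Apply Lemma 3.1 with $\lambda=v(P)$. □

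### 4.2. Complementary slackness

Under H₁ and H₂, let $\bar x$ be optimal for (P) and $(\lambda,u,w)$ optimal for $(\bar D)$. Then $\lambda=r(\bar x)$, so $F_\lambda(\bar x)\le0$. At $x=\bar x$, every term on the left of (2.1) is nonpositive and every term on the right is nonnegative. All of them therefore vanish:

$$u_iF_\lambda(\bar x)_i=0,\qquad w_k(C\bar x-\gamma)_k=0,\qquad d_j\bar x_j=0\qquad\text{for all }i,k,j,$$

and $\delta=0$.

## 5. $v(P)$ infinite

By Theorem 2.2, $v(P)=-\infty$ exactly when $(\bar D)$ is infeasible. The next result is the primal criterion of [6, Lemma 5.1].

**Theorem 5.1.** *Under H₁ and H₂, $v(P)=-\infty$ if and only if for each $\tau>0$ there is $y\ge0$ with $Cy\le0$, $By\ge0$ and $(A+\tau B)y<0$.*

**Proof.** Fix $\bar x\in K$ and let $R=\{y\ge0\mid Cy\le0\}$. For $y\in R$ and $\theta\ge0$ the point $\bar x+\theta y$ lies in $K$, so $By\ge0$ follows from H₂. If in addition $(A+\tau B)y<0$, then $F_{-\tau}(\bar x+\theta y)<0$ for large $\theta$, whence $v(P)<-\tau$. This proves sufficiency.

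Now suppose that for some $\tau$ no such $y$ exists. Then $\max_i((A+\tau B)y)_i\ge0$ on $R$. Apply Theorem 2.2 at level $0$ to the minimization of this function over $R$, with all denominators equal to $1$. We obtain $u\ge0$, $u\ne0$ and $w\ge0$ with $(A+\tau B)^Tu+C^Tw\ge0$. By (2.1) with $\lambda=-\tau$,

$$\langle u,F_{-\tau}(x)\rangle\ge\delta\qquad\text{for all }x\in K.$$

The function $g(x)=\langle u,Bx+\beta\rangle$ is positive on $K$. By the strict form of Lemma 2.1, adding a nonnegative combination of the constraints of $K$ makes it positive on $\mathbb R^n$, hence equal to a constant $\kappa>0$. So $g\ge\kappa$ on $K$. For $x\in K$ we have $Ax+\alpha\le r(x)(Bx+\beta)$, and therefore

$$(r(x)+\tau)\,g(x)\ge\langle u,F_{-\tau}(x)\rangle\ge\delta .$$

Thus $v(P)\ge-\tau-|\delta|/\kappa>-\infty$. □

The two conditions of [6, Theorem 5.2] follow as they do there. A vector $y\ge0$ with $Cy\le0$, $By=0$ and $Ay<0$ serves for every $\tau$, and so forces $v(P)=-\infty$. In the other direction, if $v(P)=-\infty$, scale the vectors $y^\tau$ of Theorem 5.1 to have coordinate sum $1$. Since $0\le\tau By^\tau<-Ay^\tau$, any cluster point $y$ as $\tau\to\infty$ satisfies $y\ge0$, $y\neq0$, $Cy\le0$, $By=0$ and $Ay\le0$.

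## 6. A special case

Suppose that H₁ holds, that $B$ has nonnegative entries and that $\beta>0$. Then H₂ holds. For fixed $u\ge0$, $u\ne0$ and $w\ge0$, each of the inequalities $\delta\ge0$ and $d_j\ge0$ either bounds $\lambda$ from above or does not involve $\lambda$. Theorem 2.2 thus takes the Max–Min form of [6, Section 6]:

$$v(P)=\operatorname*{Sup}_{\substack{u\ge0,\ u\ne0\\ w\ge0}}\ \min\left\{\frac{\langle u,\alpha\rangle-\langle w,\gamma\rangle}{\langle u,\beta\rangle},\ \min_{1\le j\le n}\frac{(A^Tu+C^Tw)_j}{(B^Tu)_j}\right\}.$$

A quotient with denominator $0$ is read as $+\infty$ if its numerator is nonnegative, and as $-\infty$ otherwise. The supremum is attained whenever it is finite.

## References

[1] I. Barrodale, "Best rational approximation and strict quasi-convexity", *SIAM Journal on Numerical Analysis* 10 (1973) 8–12.

[2] D. Bartl, "A very short algebraic proof of the Farkas Lemma", *Mathematical Methods of Operations Research* 75 (2012) 101–104.

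[3] S. Chandra, B.D. Craven and B. Mond, "Generalized fractional programming duality: a ratio game approach", *Journal of the Australian Mathematical Society, Series B* 28 (1986) 170–180.

[4] M. Conforti, M. Di Summa and G. Zambelli, "Minimally infeasible set-partitioning problems with balanced constraints", *Mathematics of Operations Research* 32 (2007) 497–507.

[5] J.P. Crouzeix, "A duality framework in quasiconvex programming", in: S. Schaible and W.T. Ziemba, eds., *Generalized Concavity in Optimization and Economics* (Academic Press, New York, 1981) pp. 207–225.

[6] J.P. Crouzeix, J.A. Ferland and S. Schaible, "Duality in generalized linear fractional programming", *Mathematical Programming* 27 (1983) 342–354.

[7] M. Dvorak and V. Kolmogorov, "Duality theory in linear optimization and its extensions: formally verified", *Annals of Formalized Mathematics* 2 (2026) 1–37; arXiv:2409.08119.

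[8] D. Gale, *The Theory of Linear Economic Models* (McGraw-Hill, New York, 1960).

[9] R. Jagannathan and S. Schaible, "Duality in generalized fractional programming via Farkas' lemma", *Journal of Optimization Theory and Applications* 41 (1983) 417–424.

[10] H.W. Kuhn, "Solvability and consistency for linear equations and inequalities", *American Mathematical Monthly* 63 (1956) 217–232.

[11] R. Seidel, "Small-dimensional linear programming and convex hulls made easy", *Discrete & Computational Geometry* 6 (1991) 423–434.

[12] A.W. Tucker, "Dual systems of homogeneous linear relations", in: H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, Princeton, 1956) pp. 3–18.

[13] J. von Neumann, "A model of general economic equilibrium", *Review of Economic Studies* 13 (1945) 1–9.

[14] M. Voorneveld, "Von Neumann's minimax theorem through Fourier-Motzkin elimination", arXiv:2408.11504 (2024).
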